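\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,booktabs}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\C}{\mathbb{C}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\Po}{\operatorname{Po}}
\newcommand{\Sol}{\operatorname{Sol}}

\title{Row-Space Certificates for Latent Factor Models\\
and a Universal Threshold for Exact Prediction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
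\maketitle

\begin{abstract}
A latent factor model gives each object a hidden vector and scores a $k$-tuple of objects through a link function. Low-rank matrices and tensors, knowledge-graph embeddings, and embeddings with a neural decoder are examples. We solve two problems for such models when there are $n$ objects of each kind and about $cn$ random tuples are observed. The first is query-local determinacy: how likely is it that the data confine a fresh score to a countable list? For every analytic link with $d$ effective parameters per object, this probability tends to $0$ below the $d$-orientability threshold $c^*$ of random $k$-uniform hypergraphs and jumps to an explicit curve $\xi(c)^k$ above it. The link affects neither the threshold nor the curve. The second problem is exact prediction. Below $c^*$ every predictor has vanishing exact-match accuracy. Above $c^*$, for every polynomial link, every model that fits the data is exactly right on an explicit positive fraction of all tuples. For multilinear links that fraction is the optimal $\xi(c)^k$. This gives the limiting exact-match learning curve of CP, Tucker, and tensor-ring completion. Both results come from one counting theorem: a network of finite-alphabet rules on a sparse random hypergraph has subexponentially many fixed points, even when the rules are chosen after the hypergraph.
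\end{abstract}

\section{Introduction}

This paper locates the sample size at which a latent factor model starts to predict unseen scores exactly. Suppose that an observation involves $k$ objects and that an object has $d$ effective parameters. Put $P_j(\lambda)=\Prb(\Po(\lambda)\ge j)$. The critical number of observations is $c^*n$, where
\[
c^*=\frac{\lambda^*}{P_d(\lambda^*)^{k-1}},
\qquad
\lambda^*P_d(\lambda^*)=kd\,P_{d+1}(\lambda^*),\quad\lambda^*>0.
\]
The probability that a fresh query is determined tends to
\[
I(c)=\begin{cases}0,&c<c^*,\\ \xi(c)^k,&c>c^*,\end{cases}
\]
where $\xi(c)$ is the largest solution of $\xi=P_d(c\,\xi^{k-1})$ (Theorem~\ref{thm:curve}). For multilinear models, every interpolating learner attains exact-match accuracy $I(c)$ and no learner does better (Theorem~\ref{thm:exact}). For a generic $n\times n\times n$ tensor of rank two, the best accuracy therefore jumps from $0$ to about $93\%$ at about $5.93n$ observations.

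The starting point is the analysis of in-context determinacy by Alpay and Alakkad \cite{AA}. For linear tasks over a finite field, they certify a forced answer by row-space membership, count the surviving hypotheses by a power of the field size, and distinguish the curve for one query from the curve for full identification. We carry these three ideas to nonlinear models. The Jacobian replaces the design matrix. Its rank is controlled by counting hypotheses over a finite field. The query-local curve then has a discontinuity at $\Theta(n)$ samples, although full identification needs at least order $n\log n$.

The question comes from the completion literature. Singer and Cucuringu related matrix completion to rigidity theory \cite{SC}. Kir\'aly, Theran, and Tomioka gave the Jacobian criterion for a single entry and described a completability phase transition, with experimental support \cite{KTT}. Cruickshank, Mohammadi, Nixon, and Tanigawa extended the rigidity framework to algebraic constraints on hypergraphs \cite{CMNT}. For tensors of bounded rank, Ghadermarzy, Plan, and Yilmaz obtained approximate recovery from $O(n)$ entries \cite{GPY}. Hamaguchi and Tanigawa recovered all entries exactly from $(1+o(1))n\log n$ \cite{HT}. These results leave open where exact recovery of individual entries begins and how many are then recovered.

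Sharp answers exist for particular links. Random parity equations have their threshold at the orientability point \cite{DGM,PS}. Coja-Oghlan et al.\ computed the rank of sparse random matrices independently of the values of the nonzero entries, which corresponds to $d=1$ \cite{CEGHR}. For Euclidean distances, Kasiviswanathan, Moore, and Theran settled the planar case \cite{KMT}. Lew, Nevo, Peled, and Raz conjectured the threshold in higher dimensions \cite{LNPR}. Peled recently located it, computing the asymptotic rank and finding a giant clique in the rigidity closure \cite{Peled}. His theorem is the closest earlier result. It treats one link with $k=2$, and its notion of determination allows finitely many alternatives. We treat every analytic link and every $k$, and for polynomial links we eliminate the alternatives. Our samples are $k$-partite, and we do not prove an analogue of his exact independence statement below the threshold.

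Several techniques are borrowed. Fixed points of networks are the subject of Riis's guessing games \cite{Riis}. Our histogram count is of the kind behind entropy inequalities on random regular graphs \cite{BS}. Differentiating a rank to obtain a determination probability is the area theorem of coding theory \cite{MMU}. Deriving uniqueness from rigidity under vertex deletion goes back to Tanigawa \cite{Tan}. Lemma~\ref{lem:thin} is a sample compression argument \cite{LW}. The orientability formula is quoted from \cite{Lel,LLM}.

\paragraph{Contributions.}
\begin{enumerate}[leftmargin=2.2em]
\item \textbf{A uniform fixed-point bound.} With high probability, all networks over a fixed alphabet on a sparse random sample have $e^{o(n)}$ fixed points (Theorem~\ref{thm:network}).
\item \textbf{A counting law for rank.} For every analytic link, parameter counting gives the Jacobian rank up to $o(n)$, simultaneously for all subsamples (Theorem~\ref{thm:rank}).
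\item \textbf{A universal determination curve.} The query-local curve converges to $I(c)$, which bounds the accuracy of every predictor (Theorem~\ref{thm:curve}).
\item \textbf{Exact prediction at the same threshold.} For polynomial links, including those with unknown shared weights, every interpolant generalizes once $c>c^*$. For multilinear links it attains $I(c)$ (Theorem~\ref{thm:exact}).
\end{enumerate}

\section{Latent factor models and their certificates}

\subsection{Models and samples}

\begin{definition}[Latent factor model]
Fix $k\ge2$, connected open subsets $\Theta_0,\dots,\Theta_k$ of Euclidean spaces, and a real-analytic \emph{link} $f:\Theta_0\times\dots\times\Theta_k\to\mathbb R$. There are $k$ \emph{modes} with $n$ objects each. An object $v$ of mode $m$ has a parameter $\theta_v\in\Theta_m$. There is also a shared parameter $\alpha\in\Theta_0$, where $\Theta_0$ may be a point. The unknown vector $\omega=(\alpha,(\theta_v)_v)$ has an arbitrary distribution with a density. A \emph{tuple} $e=(v_1,\dots,v_k)$ contains one object from each mode and has score
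\[
f_e(\omega)=f(\alpha;\theta_{v_1},\dots,\theta_{v_k}).
\]
A \emph{tail} is a tuple with one mode omitted. The model is \emph{polynomial} if $f$ is a polynomial, and \emph{multilinear} if $f$ is also linear in each of its last $k$ arguments.
\end{definition}

\begin{definition}[Effective dimension]
Fix $\alpha$ and $\theta_m$, and take the span of the gradients $\nabla_{\theta_m}f$ as the other arguments vary. The \emph{effective dimension} of mode $m$ is the largest dimension of such a span.
\end{definition}

We assume that all modes have the same effective dimension $d\ge1$. We exclude $(k,d)=(2,1)$, where the relevant transition is that of the giant component. By analyticity, almost every $\omega$ has the following property:
\begin{equation}\label{eq:gp}
\nabla_{\theta_v}f_{(v,w_1)},\dots,\nabla_{\theta_v}f_{(v,w_d)}
\text{ are independent for pairwise disjoint tails }w_1,\dots,w_d.
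\end{equation}
Matrices of rank $r$ and tensors of CP rank $r$ are multilinear with $d=r$. So are Tucker tensors with an unknown $r\times\dots\times r$ core $\alpha$. Tensor rings $\operatorname{tr}(\theta_1\cdots\theta_k)$ with $r\times r$ factors are multilinear with $d=r^2$. The translation score $\|\theta_1+\theta_2-\theta_3\|^2$ on $\mathbb R^r$ is polynomial with $d=r$. A neural decoder with analytic activations is an analytic link whose weights form $\alpha$.

The sample $G=G_c$ is a multiset of $\Po(cn)$ independent uniform tuples, called \emph{observations}, drawn independently of $\omega$. The learner sees $G$ and $f_G(\omega)=(f_e(\omega))_{e\in G}$. The query $q$ is a further uniform tuple. The \emph{exact-match accuracy} of a predictor is the probability that it outputs $f_q(\omega)$. We write $V(F)$ for the set of objects occurring in $F$.

The model is fixed and $n\to\infty$. We use the Poisson identities
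\begin{equation}\label{eq:poisson}
\E\sum_{e\in G}h(e,G-e)=cn\,\E h(q,G),
\qquad
\frac{d}{dc}\E h(G_c)=n\,\E[h(G_c+q)-h(G_c)].
\end{equation}
We also use two standard facts about sparse random hypergraphs. First, in each mode the empirical law of bounded-radius neighborhoods converges in probability to that of the \emph{Poisson hypertree}. In this tree every object has $\Po(c)$ child observations, each containing $k-1$ new objects. Second, degrees are uniformly integrable. In particular, for all $D$ and $\epsilon>0$ there is $\epsilon'>0$ such that, with high probability, every set of at most $\epsilon'n$ objects has at most $\epsilon n$ objects within distance $D$. The results of Sections~\ref{sec:network}--\ref{sec:curve} also hold, with the same proofs, along any sequence $c_n\to c$.

\subsection{Theoretical targets}

\begin{problem}[Entrywise transition]
Find the limiting probability that the sample confines $f_q(\omega)$ to a countable list.
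\end{problem}

\begin{problem}[Exact prediction]
Find the density $c$ at which the optimal exact-match accuracy becomes positive, and find that accuracy for low-rank tensor completion.
\end{problem}

The first answer does not imply the second. A sparse polynomial system can have exponentially many isolated solutions, so the list can be exponentially long.

\subsection{The row-space criterion}

Let $\rk(F)$ be the maximum rank of the Jacobian of $f_F$. It is attained on an open set of full measure, so $\rk$ is a matroid rank function. Put $\cl(F)=\{q:\rk(F+q)=\rk(F)\}$. The following standard fact is the analytic form of the criteria in \cite{AA,KTT}.

\begin{proposition}[Row-space criterion]\label{prop:row}
If $q\in\cl(F)$, then $f_q(\omega)$ lies almost surely in a countable list that depends only on $f_F(\omega)$. If $q\notin\cl(F)$, then $\Prb(f_q(\omega)=g(f_F(\omega)))=0$ for every Borel function $g$.
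\end{proposition}

\begin{proof}
Let $B$ be a basis of $F$. Cover the set where all ranks are maximal by countably many coordinate boxes whose coordinates include $f_B$, and also $f_q$ in the second case. In each box, a score $f_e$ with $e\in\cl(F)$ is a function of $f_B$. This proves the first claim. In the second case the event expresses the coordinate $f_q$ as a function of other coordinates, so it is null by Fubini's theorem.
\end{proof}

\section{Random samples as networks}\label{sec:network}

The \emph{incidence graph} of $G$ has a node for each object and each observation. It joins every observation to its $k$ objects.

\begin{definition}[Network]
A \emph{network} on $G$ with alphabet $[L]$ is an oriented subgraph of the incidence graph together with a rule at each node. A rule is an arbitrary map from the symbols on the incoming arcs to symbols on the outgoing arcs. A \emph{fixed point} is an assignment of symbols to arcs that obeys every rule.
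\end{definition}

\begin{theorem}[Few fixed points]\label{thm:network}
Fix $c$, $L$, and $\delta>0$. With high probability, every network on $G_c$ with alphabet $[L]$ has at most $e^{\delta n}$ fixed points.
\end{theorem}

\begin{proof}
First consider networks of maximum degree at most a constant $\Delta\ge k$. Condition on $M=|G|\le2cn$ and on the degrees of the objects. Give each object as many numbered terminals as its degree, and give each observation one terminal per mode. The sample is now generated by $k$ independent uniform bijections between observation terminals and object terminals.

A \emph{design} marks each terminal as input, output, or unused, with at most $\Delta$ used terminals per node, and gives each node a rule. The number of designs is at most
\[
3^{2kM}\bigl(L^{\Delta L^\Delta}\bigr)^{kn+M}\le e^{An},
\]
where $A$ depends only on $k,c,L,\Delta$. A design \emph{fits} if the bijections join inputs to outputs and unused terminals to unused terminals. Every network under consideration comes from a design that fits.

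Fix a design that can fit, and condition on its fitting. Split the inputs into $2k$ groups according to mode and kind of node. Each group is joined to its group of outputs by an independent uniform bijection. Let $Z$ be the number of fixed points and let $t$ be a positive integer. Then $Z^t$ counts the fixed points over the alphabet $[L]^t$, with the rules applied coordinatewise.

Consider an assignment $a$ of symbols in $[L]^t$ to all inputs. The rules determine the outputs from $a$ without reference to the bijections. In each group these outputs are delivered in uniformly random order. Hence the probability that they reproduce $a$ is either zero or the reciprocal of the number of assignments having the same $2k$ histograms as $a$. Each choice of histograms therefore contributes at most $1$ to the expectation, and
\[
\E[Z^t\mid\text{the design fits}]\le(M+1)^{2kL^t}.
\]
The probability that some design fits and has $Z>e^{\delta n/2}$ is at most
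\[
e^{An}(M+1)^{2kL^t}e^{-t\delta n/2}.
\]
This tends to zero for fixed $t>2A/\delta$.

For general networks, choose $\Delta$ so that, with high probability, the number $J$ of incidences at objects of degree above $\Delta$ satisfies $L^J\le e^{\delta n/2}$. Fix the symbols on the arcs among these incidences, delete those arcs, and substitute the symbols into the receiving rules. Every fixed point is then a fixed point of one of at most $L^J$ networks of maximum degree at most $\Delta$.
\end{proof}

The number of designs does not depend on $t$, while every fixed moment is polynomial in $n$. This is why the rules may depend on the sample.

\section{Rank as parameter counting}

\begin{definition}[Counting rank]
A multiset of tuples is \emph{assignable} if each tuple can be assigned to one of its objects so that no object receives more than $d$ tuples. Let $\rho(F)$ be the largest size of an assignable subset of $F$.
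\end{definition}

Assignability is also called $d$-orientability. The function $\rho$ is the rank of a transversal matroid. If $F[S]$ denotes the tuples of $F$ inside a set $S$ of objects, K\H{o}nig's theorem gives
\begin{equation}\label{eq:konig}
\rho(F)=\min_S\bigl(d|S|+|F\setminus F[S]|\bigr).
\end{equation}

\begin{theorem}[Counting law]\label{thm:rank}
For every analytic model and every $c$,
\[
\frac1n\max_{F\subseteq G_c}|\rk(F)-\rho(F)|\longrightarrow0\quad\text{in probability}.
\]
\end{theorem}

\begin{proof}
The Jacobian columns of one object have rank at most $d$. Thus $\rk(F[S])\le d|S|+\dim\Theta_0$, and \eqref{eq:konig} gives $\rk(F)\le\rho(F)+\dim\Theta_0$.

For the reverse inequality, fix $K\ge d$. Choose $\alpha$ and $K$ points in each $\Theta_m$ that satisfy \eqref{eq:gp} for the model with $K$ objects per mode. Give the $j$th object of each mode the point numbered $j$ modulo $K$. The Jacobian at this special parameter has rank at most $\rk(F)$, and its entries come from a finite set of reals.

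Let $R$ be the ring generated by this set and by the inverses of all nonzero determinants of order at most $d$ with entries in it. The ring is finitely generated, so its quotient by a maximal ideal is a finite field $\mathbb F$. The size $Q$ of $\mathbb F$ does not depend on $n$. Reduction to $\mathbb F$ keeps those determinants nonzero and cannot increase rank.

Call an object \emph{clean} if, in every other mode, the observations containing it have pairwise different residues modulo $K$. The expected number of observations containing an unclean object is $O(n/K)$, with a constant depending only on $k$ and $c$.

Given $F\subseteq G$, assign $\rho(F)$ of its observations and discard those assigned to unclean objects. Call the remainder $F'$. If $v$ receives $j_v$ observations of $F'$, their gradients with respect to $\theta_v$ are independent. Select $j_v$ coordinates of $\theta_v$ on which these gradients form an invertible matrix. The rows $F'$ and the selected columns give a square matrix $N$ over $\mathbb F$. Its kernel consists of the vectors $u=(u_v)$ with
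\[
\sum_{v\in e}\langle g_{e,v},u_v\rangle=0\qquad(e\in F'),
\]
where $g_{e,v}$ is the reduced gradient restricted to the selected coordinates.

These equations define a network with alphabet $\mathbb F$. An object $v$ sends $\langle g_{e,v},u_v\rangle$ to each $e\ni v$ of $F'$ that is not assigned to it. An observation sends the negative of the sum of its inputs to the object to which it is assigned. An object recovers $u_v$ from its $j_v$ inputs by inverting its matrix, and so can compute its outputs. Distinct kernel vectors give distinct fixed points. By Theorem~\ref{thm:network}, with high probability and for all $F$ at once,
\[
Q^{|F'|-\operatorname{rank}N}\le e^{\delta n}.
\]
Hence $\rk(F)\ge|F'|-\delta n/\log2$. Apply Markov's inequality to the number of observations containing an unclean object, and let $\delta\to0$ and $K\to\infty$.
\end{proof}

\section{Emergence as an orientability transition}\label{sec:curve}

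\subsection{The determination curve}

For $\lambda>0$ define
\[
\Gamma(\lambda)=\frac{\lambda}{P_d(\lambda)^{k-1}},\quad
\Phi(\lambda)=\lambda P_d(\lambda)-kdP_{d+1}(\lambda),\quad
b(\lambda)=(k-1)d\,\frac{\Prb(\Po(\lambda)=d)}{P_d(\lambda)}.
\]
Differentiation gives
\begin{equation}\label{eq:calc}
\lambda\Gamma'/\Gamma=1-b,\qquad\Phi'=P_d\cdot(1-b).
\end{equation}
Since $P_d(\lambda)/\Prb(\Po(\lambda)=d)=\sum_{j\ge0}d!\,\lambda^j/(d+j)!$, the function $b$ decreases strictly from $(k-1)d>1$ to $0$. So $\Phi$ decreases from $0$ and then increases to infinity. It has one positive zero $\lambda^*$, and $b<1$ on $[\lambda^*,\infty)$. Put $c^*=\Gamma(\lambda^*)$. For $c\ge c^*$, let $\lambda(c)$ be the unique solution of $\Gamma(\lambda)=c$ in $[\lambda^*,\infty)$, and set
\[
\xi(c)=P_d(\lambda(c)),\qquad\zeta(c)=P_{d+1}(\lambda(c)).
\]
Both functions are continuous and positive, and $\xi(c)$ is the largest solution of $\xi=P_d(c\xi^{k-1})$.

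We quote the following case of the limit theorem for maximum allocations.

\begin{theorem}[Lelarge \cite{Lel}; Leconte, Lelarge, and Massouli\'e \cite{LLM}]\label{thm:quoted}
Let finite $k$-uniform hypergraphs $F_n$ converge locally to the Poisson hypertree, with average degree tending to $c$. Then
\[
\frac{\rho(F_n)}{|F_n|}\longrightarrow
\min\Bigl\{1-x^k+\frac{kd}{c}P_{d+1}(cx^{k-1}):x\in[0,1],\ x=P_d(cx^{k-1})\Bigr\}.
\]
\end{theorem}

For either rank function $r\in\{\rk,\rho\}$, write $\nu_r(F)=|F|-r(F)$ for its nullity and $\cl_r$ for its closure.

\begin{theorem}[Universal determination curve]\label{thm:curve}
For every analytic model, every $c\ne c^*$, and both $r\in\{\rk,\rho\}$,
\[
\Prb\bigl(q\in\cl_r(G_c)\bigr)\longrightarrow I(c).
\]
Every predictor has exact-match accuracy at most $I(c)+o(1)$.
\end{theorem}

\begin{proof}
Positive solutions $x$ in Theorem~\ref{thm:quoted} correspond to solutions $\lambda=cx^{k-1}$ of $\Gamma(\lambda)=c$. For these, $cx^k-kdP_{d+1}(\lambda)=\Phi(\lambda)$, which is positive only if $\lambda>\lambda^*$. Theorems~\ref{thm:rank} and~\ref{thm:quoted}, with the bound $\nu_r(G)\le|G|$, show that $\E\nu_r(G_c)/n$ tends to $0$ for $c\le c^*$ and to $\Phi(\lambda(c))$ for $c>c^*$. By \eqref{eq:calc}, the latter has derivative $\Phi'/\Gamma'=\xi(c)^k$.

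By \eqref{eq:poisson}, the derivative of $\E\nu_r(G_c)/n$ is $\Prb(q\in\cl_r(G_c))$, which is nondecreasing in $c$. When convex functions converge, their derivatives converge wherever the limit is differentiable. This proves the first claim. The second follows from Proposition~\ref{prop:row}.
\end{proof}

\subsection{Redundant observations}

Let $C_r(F)$ be the set of $e\in F$ with $e\in\cl_r(F-e)$. It is the union of the circuits in $F$, so $\nu_r(C_r(F))=\nu_r(F)$. From now on $c>c^*$.

\begin{lemma}[Stability]\label{lem:stable}
Let $r\in\{\rk,\rho\}$ and $\eta>0$. There is $\beta>0$ such that, with probability at least $1-\eta-o(1)$:
\begin{enumerate}[label=(\roman*),leftmargin=2.5em]
\item every $B\subseteq C_r(G)$ with $|B|\ge\eta n$ contains a set $B'$ with $|B'|\ge\beta n$ and $r(G\setminus B')=r(G)$;
\item every $F\subseteq G$ with $\nu_r(F)>\nu_r(G)-\beta n$ contains all but at most $\eta n$ members of $C_r(G)$.
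\end{enumerate}
\end{lemma}

\begin{proof}
Color the observations independently and uniformly with $\ell$ colors. Call an observation \emph{spare} if it is in the closure of the observations of the other colors. Spare observations belong to $C_r(G)$. By \eqref{eq:poisson} and Theorem~\ref{thm:curve}, the expected number of other members of $C_r(G)$ is
\[
cn\bigl(I(c)-I(c-c/\ell)+o(1)\bigr).
\]
For large $\ell$ this is at most $\eta^2n/2$. So with probability at least $1-\eta$ there are at most $\eta n/2$ of them. Then $B$ contains at least $\eta n/(2\ell)$ spare observations of one color, which proves (i). If (ii) failed, applying (i) to $C_r(G)\setminus F$ would give $\nu_r(F)\le\nu_r(G\setminus B')\le\nu_r(G)-\beta n$.
\end{proof}

\begin{corollary}[Comparison of closures]\label{cor:compare}
We have $\E|C_\rho(G)\setminus C_{\rk}(G)|=o(n)$ and $\Prb(q\in\cl_\rho(G)\setminus\cl(G))\to0$.
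\end{corollary}

\begin{proof}
The sets $C_{\rk}(G)$ and $G$ have the same nullity for $\rk$. By Theorem~\ref{thm:rank}, their nullities for $\rho$ differ by $o(n)$ in probability. Lemma~\ref{lem:stable}(ii) gives the first claim, and \eqref{eq:poisson} gives the second.
\end{proof}

\begin{lemma}[Counting circuits]\label{lem:circuits}
Let $H=C_\rho(F)$. Every object of $V(H)$ has degree at least $d+1$ in $H$. Some subset of $H$ can be assigned so that every object of $V(H)$ receives exactly $d$ observations. Every tuple inside $V(H)$ lies in $\cl_\rho(F)$.
\end{lemma}

\begin{proof}
If an object had degree at most $d$ in a circuit, we could assign its observations to it and assign the rest by minimality. This proves the first claim. By Hall's theorem and minimality, a circuit $Z$ has $|Z|=d|V(Z)|+1$, so an assignment of $Z-e$ fills every object of $V(Z)$. Order the circuits of $F$, and fill each object from the first circuit that contains it. No observation is used twice, since it cannot belong to an earlier circuit. Thus $\rho(H)=d|V(H)|$. This is the largest possible rank inside $V(H)$, which gives the last claim.
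\end{proof}

Put $C=C_\rho(G)$ and $S=V(C)$. Call a set $U$ of objects \emph{saturated} if it contains every object that has $d$ observations whose tails are pairwise disjoint and lie in $U$.

\begin{lemma}[Size and reach of $S$]\label{lem:core}
The fraction of each mode that lies in $S$ tends to $\zeta(c)$ in probability. For every $\epsilon>0$ there is $\epsilon'>0$ such that, with high probability, every saturated $U$ with $|S\setminus U|\le\epsilon'n$ contains at least $(\xi(c)-\epsilon)n$ objects of each mode.
\end{lemma}

\begin{proof}
Let $G^0=G$. Obtain $G^{t+1}$ from $G^t$ by deleting all observations that contain an object of degree at most $d$. Lemma~\ref{lem:circuits} gives $C\subseteq G^t$.

On the hypertree, call every object $0$-good. Call it $(t+1)$-good if it has at least $d$ child observations whose new objects are all $t$-good. The probabilities satisfy $\xi_0=1$ and $\xi_{t+1}=P_d(c\xi_t^{k-1})$, so $\xi_t\downarrow\xi$. By induction, an observation survives $t$ rounds exactly when its $k$ objects are $t$-good in the subtrees pointing away from it. Since $\E|C|=(c\xi^k+o(1))n$, we obtain
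\begin{equation}\label{eq:peel}
\E|G^t\setminus C|=c\bigl(\xi_t^k-\xi^k+o(1)\bigr)n.
\end{equation}
Call an object \emph{good} if it is $t$-good for all $t$, and call a child observation good if its new objects are. The number of good child observations of an object is $\Po(\lambda(c))$. The object is good exactly when this number is at least $d$. Call it \emph{strong} if the number is at least $d+1$. A strong object lies in a subtree of minimum degree $d+1$, so it survives every round. Conversely, a root that survives every round is strong. This has probability $\zeta$, so local convergence and \eqref{eq:peel} prove the first claim.

Starting from a good root, stop at strong objects. At every other object, continue to the $(k-1)d$ new objects of its $d$ good observations. This is a branching process of mean $b(\lambda(c))<1$, so it dies out. Choose $D$ so that, with probability at least $\xi-\epsilon/4$, the root is good and the process stops within distance $D$.

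For each fixed $t$, with high probability at least $(\xi-\epsilon/2)n$ objects of each mode are therefore roots of such a finite tree in $G$ with all leaves in $V(G^t)$. Such an object belongs to $U$ unless it is within distance $D$ of $V(G^t)\setminus U$. Choose $\epsilon'$ so that sets of size $2\epsilon'n$ have at most $\epsilon n/2$ objects within distance $D$. By \eqref{eq:peel}, $|V(G^t)\setminus S|\le\epsilon'n$ with probability arbitrarily close to $1$ for large $t$.
\end{proof}

\section{Competing solutions as local symmetries}

The model is now polynomial. Let $\K\subset\C$ be the algebraic closure of the field generated by the coefficients of $f$. Almost surely the coordinates of $\omega$ are algebraically independent over $\K$, and we fix such an $\omega$. It satisfies \eqref{eq:gp}. By the Jacobian criterion, $\rk(H)$ is the transcendence degree of $\K(f_H(\omega))$ over $\K$. A bar denotes algebraic closure in $\C$.

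\subsection{Features and ready tuples}

View $f$ as an element of the tensor product, over $\K(\alpha)$, of the rings $\K(\alpha)[\theta_m]$. Take the smallest subspaces whose tensor product contains $f$, and choose a basis $\psi_m$ of each. Then
\[
f_{(v_1,\dots,v_k)}(\omega)=T_\alpha(x_{v_1},\dots,x_{v_k}),
\qquad x_v=\psi_m(\alpha;\theta_v),
\]
for a multilinear form $T_\alpha$. By minimality $T_\alpha$ is \emph{concise}: inserting a nonzero vector in any one slot leaves a nonzero form. The coordinates of $\psi_m$ span the same space as the polynomials obtained from $f$ by fixing the other objects at rational points. Hence the \emph{feature} $x_v$ has transcendence degree $d$ over $\K(\alpha)$. In a multilinear model it has exactly $d$ coordinates.

Fix an integer $s$. Let $\mathcal P$ consist of the coordinates of $\alpha$ and of the first $s$ objects of each mode. For $\Pi\subseteq\mathcal P$, say that $v$ is \emph{$\Pi$-fixed by $H$} if $\alpha$ and $x_v$ are algebraic over $\K(\Pi,f_H(\omega))$. Let $\Pi_H$ be the first maximal subset of $\mathcal P$, in some fixed order, that is algebraically independent over $\K(f_H(\omega))$. It depends only on $\cl(H)$. These coordinates are a device of the proof and are not revealed to the learner.

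\begin{definition}[Ready tuple]
A tuple $e\in\cl(H)$ is \emph{ready} for $H$ if each $v\in e$ is $\Pi_H$-fixed by the observations of $H$ that avoid the other objects of $e$.
\end{definition}

\begin{lemma}[Most determined tuples are ready]\label{lem:ready}
There is a deterministic $n'=n-O(\sqrt n)$ with the following property. After restriction to the first $n'$ objects of each mode, the expected number of tuples inside $S$ that are not ready for $G$ is at most $(kd/s+o(1))n^k$. The expected number of members of $C$ that are not ready is at most $(ckd/s+o(1))n$.
\end{lemma}

\begin{proof}
Let $G|_j$ be the restriction to the first $j$ objects of each mode, and let $u_m$ be object $s+1$ of mode $m$. The quantity
\[
\Sigma(j)=\sum_{\Pi\subseteq\mathcal P}\sum_{m=1}^k\Prb(u_m\text{ is $\Pi$-fixed by }G|_j)
\]
is nondecreasing and bounded by a constant. Choose $n'=n-O(\sqrt n)$ with $\Sigma(n')-\Sigma(n'-1)=O(n^{-1/2})$, and replace $G$ by $G|_{n'}$. Its density tends to $c$.

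With probability $1-o(1)$, the query $q$ avoids the first $s$ objects of each mode. Let $v$ be its object in mode $m$. By symmetry we may take $v=u_m$ and take the other objects of $q$ to be the last in their modes. The observations avoiding them include $G|_{n'-1}$. So, except with probability $o(1)$, for every $\Pi$ these observations $\Pi$-fix $v$ whenever $G$ does.

Write $q=(v,w_0)$, and let $w_i=(i,\dots,i)$ for $1\le i\le s$. The $s+1$ events $(v,w_i)\in\cl(G)$ are exchangeable. The probability that the event for $w_0$ holds while at most $d$ hold in total is thus at most $d/(s+1)$. Suppose that $d$ of the events with $i\ge1$ hold. The corresponding scores are linear functions of $x_v$ over $\K(\mathcal P)$, and by \eqref{eq:gp} they are algebraically independent over that field. So $x_v$ is algebraic over these scores and $\K(\mathcal P)$. It follows that $v$ is $\Pi_G$-fixed by $G$. Summing over modes,
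\[
\Prb(q\in\cl(G)\text{ and $q$ is not ready})\le kd/s+o(1).
\]
Lemma~\ref{lem:circuits} and Corollary~\ref{cor:compare} now give the first claim. A tuple $q\in\cl(G)$ is ready for $G$ exactly when it is ready for $G+q$, so \eqref{eq:poisson} and Corollary~\ref{cor:compare} give the second.
\end{proof}

\subsection{Labels of a solution}

Let $\Sol(H)$ be the variety of complex parameters $\omega'$ with $f_H(\omega')=f_H(\omega)$. Its points are the \emph{interpolants} of $H$. By the B\'ezout inequality \cite{Heintz}, it has at most $(\deg f)^{|H|}$ irreducible components. For every irreducible variety defined over the countable field $\overline{\K(\omega)}$, fix in advance a complex point that is generic over that field.

\begin{lemma}[Generic competitors]\label{lem:generic}
Let $W$ be a component of $\Sol(H)$, with generic point $\omega'$. Then $W$ has codimension $\rk(H)$, and $\omega'$ has algebraically independent coordinates over $\K$. Each $f_e$ with $e\in\cl(H)$ is constant on $W$. If $\K'$ is generated over $\K$ by the $\Pi_H$-coordinates of $\omega'$, then $\omega$ has algebraically independent coordinates over $\K'$.
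\end{lemma}

\begin{proof}
The component is defined over $\K_H=\overline{\K(f_H(\omega))}$. By the fiber dimension theorem its codimension is at most $\rk(H)$. The transcendence degree of $\K(\omega')$ over $\K$ is $\rk(H)+\dim W$, and it cannot exceed the number of coordinates. This proves the first two claims.

Thus $\omega\mapsto\omega'$ is a field isomorphism that fixes $f_H(\omega)$. For $e\in\cl(H)$ it follows that $f_e(\omega')\in\K_H$, so $f_e$ is constant on $W$. It also follows that the $\Pi_H$-coordinates are algebraically independent functions on $W$. Their values at $\omega'$ are therefore algebraically independent over $\K(\omega)$, which gives the last claim.
\end{proof}

Write $\alpha'$ and $x'_v$ for the shared parameter and the features at $\omega'$.

\begin{definition}[Labels]
A \emph{label} of $v$ is an invertible matrix $\phi_v$ with entries in $\overline{\K'(\alpha,\theta_u:u\ne v)}$ such that $x'_v=\phi_vx_v$. Matrices $\phi_1,\dots,\phi_k$ are \emph{compatible} if
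\[
T_{\alpha'}(\phi_1z_1,\dots,\phi_kz_k)=T_\alpha(z_1,\dots,z_k)\quad\text{for all }z_1,\dots,z_k.
\]
Let $A_W$ be the set of tuples whose objects have compatible labels. A \emph{class} is the set of all objects of one mode with a given label.
\end{definition}

An object has at most one label, because the coordinates of $x_v$ are linearly independent over the field in the definition. By conciseness of $T_{\alpha'}$, any $k-1$ members of a compatible family of labels determine the remaining one. We call a $k$-ary relation with this property \emph{Latin}. Labels depend on $H$ only through $W$ and $\Pi_H$.

\begin{lemma}[Agreement forces symmetry]\label{lem:symmetry}
If $e$ is ready for $H$ and $f_e$ equals $f_e(\omega)$ at some point of $W$, then $e\in A_W$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:generic}, $f_e(\omega')=f_e(\omega)$. Put $\LL=\overline{\K'(\alpha,\theta_u:u\notin e)}$ and let $v\in e$. The observations that avoid the other objects of $e$ have the same scores at $\omega'$ as at $\omega$, and these scores lie in $\LL(\theta_v)$. Readiness, transported to $\omega'$, shows that $\alpha'$ and $x'_v$ are algebraic over $\LL(\theta_v)$.

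The $k\ge2$ fields $\overline{\LL(\theta_v)}$, for $v\in e$, are algebraically independent over $\LL$. Hence $\alpha'$ has coordinates in $\LL$. Let $Z_v$ be the smallest variety over $\LL$ containing $(x_v,x'_v)$. Since $\LL$ is algebraically closed, $\prod_{v\in e}Z_v$ is irreducible, and by independence the $k$ pairs form a generic point of it. The equation
\[
T_\alpha(z_1,\dots,z_k)=T_{\alpha'}(z'_1,\dots,z'_k)
\]
has coefficients in $\LL$ and holds at that point, so it holds on the product. It is multilinear in the pairs $(z_m,z'_m)$, so it holds on the product of the linear spans $\Lambda_v$ of the $Z_v$.

Each $\Lambda_v$ projects onto the first factor, because the coordinates of $x_v$ are linearly independent over $\LL$. If $(z,0)\in\Lambda_v$, then inserting $z$ into $T_\alpha$ gives the zero form, so $z=0$. The projection to the second factor is therefore injective. The two factors have equal dimension, so both projections are bijective. Thus $\Lambda_v$ is the graph of an invertible matrix $\phi_v$ over $\LL$. These matrices are labels, and the displayed equation says that they are compatible.
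\end{proof}

Call $e\in A_W$ \emph{$\gamma$-thin} if one of its objects lies in a class of size less than $\gamma n$.

\begin{lemma}[Classes are large]\label{lem:thin}
For every $\eta>0$ there is $\gamma>0$ such that, with probability at least $1-\eta-o(1)$, for every component $W$ of $\Sol(G)$ fewer than $\eta n$ members of $C_{\rk}(G)$ are $\gamma$-thin.
\end{lemma}

\begin{proof}
The objects that complete a given tail to a member of $A_W$ lie in one class. So at most $k\gamma n^k$ tuples are $\gamma$-thin.

Assume the conclusion of Lemma~\ref{lem:stable}(i) for $\rk$, and suppose that $W$ violates the claim. There is then a set $B'$ of at least $\beta n$ thin observations with $\cl(G\setminus B')=\cl(G)$. By the codimension statement in Lemma~\ref{lem:generic}, $W$ is a component of $\Sol(G\setminus B')$. It has the same labels there, since $\Pi_{G\setminus B'}=\Pi_G$.

Condition on $|G|=M\le2cn$. Choose the positions of $B'$ in the sample, reveal the other observations, and choose a component of their solution variety. This fixes the set of thin tuples, while the observations of $B'$ remain independent and uniform. The probability of a violation is thus at most $2^M(\deg f)^M(k\gamma)^{\beta n}$, which tends to zero for small $\gamma$.
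\end{proof}

\section{Exact prediction above the threshold}

On most of $C$, every competing solution now gives a solution of a Latin constraint over a finite alphabet. Theorem~\ref{thm:network} leaves few of these, and a small fresh sample removes the wrong ones.

\begin{proposition}[Alignment]\label{prop:align}
Let $c^*<c<c'$ and $0<\epsilon<\zeta(c)/4$. Write $G_{c'}=G\cup G^+$, where $G=G_c$ and $G^+$ is independent of $G$. For a suitable $s$, and after the restriction of Lemma~\ref{lem:ready}, the following holds with probability at least $1-3\epsilon-o(1)$. For every component $W$ of $\Sol(G)$ that meets $\Sol(G_{c'})$, there are compatible invertible matrices $g_1,\dots,g_k$ such that
\[
U_W=\{v:x'_v=g_mx_v,\text{ where $m$ is the mode of }v\}
\]
contains all but at most $\epsilon n$ objects of $S$.
\end{proposition}

\begin{proof}
Write $\zeta=\zeta(c)$ and choose the constants in the following order. Take $\epsilon_1>0$ with
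\[
2\epsilon_1(2/\zeta)^{k-1}\le\frac{\epsilon}{2k},\qquad2\epsilon_1<(\zeta/4)^k,
\]
and put $\kappa=(c'-c)\epsilon_1$. Take $\eta_1\le\epsilon/(2k)$ so small that a set of size at most $2cn$ has at most $e^{\kappa n/3}$ subsets of size at most $\eta_1n$. Let $\beta$ be given by Lemma~\ref{lem:stable} for $\rho$ and $\eta_1$. Put $\eta_2=\min(\beta/4,\epsilon)$.

By Lemma~\ref{lem:ready} and Markov's inequality, choose $s$ so that, with probability at least $1-\epsilon$, at most $\eta_2n$ members of $C$ and at most $\epsilon_1n^k$ tuples inside $S$ are not ready. Let $\gamma$ be given by Lemma~\ref{lem:thin} for $\eta_2$, and put $L=\lceil1/\gamma\rceil$. Fix a sample $G$ of size at most $2cn$ that satisfies these three conclusions, Theorem~\ref{thm:network} with $\delta=\kappa/3$, and the size estimates of Corollary~\ref{cor:compare} and Lemma~\ref{lem:core}. This has probability at least $1-3\epsilon-o(1)$.

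\emph{Each component has a finite pattern.} Let $K_W$ consist of the members of $C\cap A_W$ that are not $\gamma$-thin. Ready observations lie in $A_W$ by Lemma~\ref{lem:symmetry}. Hence $|C\setminus K_W|\le2\eta_2n+o(n)<\beta n$. Put $H_W=C_\rho(K_W)$. Then
\[
\nu_\rho(H_W)=\nu_\rho(K_W)>\nu_\rho(C)-\beta n=\nu_\rho(G)-\beta n,
\]
so $|C\setminus H_W|\le\eta_1n$ by Lemma~\ref{lem:stable}(ii). In particular $|S\setminus V(H_W)|\le\epsilon n/2$.

In each mode, the objects of $V(H_W)$ carry at most $L$ labels. Number these labels to obtain a map $\sigma_W:V(H_W)\to[L]$. Let $R_W\subseteq[L]^k$ record the compatible families among them. The relation $R_W$ is Latin, and $\sigma_W$ satisfies it on every member of $H_W$. Call $(H_W,R_W,\sigma_W)$ the \emph{pattern} of $W$. It determines which tuples inside $V(H_W)$ belong to $A_W$.

\emph{There are few patterns.} Fix $H=H_W$ and $R=R_W$. By Lemma~\ref{lem:circuits}, we can choose distinct observations $e_v\ni v$ in $H$, one for each $v\in V(H)$. Form a network in which $e_v$ receives symbols from its other objects and sends to $v$ the symbol that completes them in $R$. If there is none, it sends $1$. Each object copies its single input to its outputs. Distinct maps $\sigma$ that satisfy $R$ on $H$ give distinct fixed points, so there are at most $e^{\kappa n/3}$ such maps. Counting also the choices of $H$ and $R$, there are at most $2^{L^k}e^{2\kappa n/3}$ patterns.

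\emph{Fresh observations remove the bad patterns.} Call a pattern \emph{bad} if more than $2\epsilon_1n^k$ tuples inside $V(H)$ violate $R$ under $\sigma$. At least $\epsilon_1n^k$ of these are ready, and $G^+$ misses them all with probability at most $e^{-\kappa n}$. By a union bound, with high probability $G^+$ contains a ready violating tuple for every bad pattern. By Lemma~\ref{lem:symmetry}, no component with a bad pattern then meets $\Sol(G_{c'})$.

\emph{The remaining patterns are nearly constant.} Each mode has at least $\zeta n/2$ objects in $V(H)$. Suppose that $j_m$ of those in mode $m$ do not carry its most frequent label $g_m$. Since $R$ is Latin, every tail inside $V(H)$ that omits mode $m$ has at least $j_m$ violating completions. Thus $j_m(\zeta n/2)^{k-1}\le2\epsilon_1n^k$, which gives $j_m\le\epsilon n/(2k)$. At least $(\zeta n/4)^k>2\epsilon_1n^k$ tuples carry the labels $g_1,\dots,g_k$, so these labels are compatible. Finally, $|S\setminus U_W|\le\epsilon n/2+\sum_mj_m\le\epsilon n$.
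\end{proof}

\begin{theorem}[Exact prediction]\label{thm:exact}
Let the model be polynomial, and let $c'>c^*$ and $\delta>0$. With high probability, every real or complex interpolant $\widehat\omega$ of $G_{c'}$ satisfies
\[
\bigl|\{e:f_e(\widehat\omega)=f_e(\omega)\}\bigr|\ge\bigl(\zeta(c')^k-\delta\bigr)n^k.
\]
If the model is multilinear, the same holds with $\xi$ in place of $\zeta$. Consequently, for every multilinear model and every $c\ne c^*$, the optimal exact-match accuracy tends to $I(c)$, and every interpolating learner attains this limit.
\end{theorem}

\begin{proof}
Apply Proposition~\ref{prop:align} with $c$ close to $c'$ and $\epsilon$ small. The restriction discards only $o(n^k)$ tuples, and $\widehat\omega$ restricts to an interpolant. Let $W$ be a component of $\Sol(G)$ containing it. For every tuple $e=(v_1,\dots,v_k)$ inside $U_W$,
\[
f_e(\omega')=T_{\alpha'}(g_1x_{v_1},\dots,g_kx_{v_k})=T_\alpha(x_{v_1},\dots,x_{v_k})=f_e(\omega).
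\]
Since $\omega'$ is generic in $W$ over $\overline{\K(\omega)}$, this equality also holds at $\widehat\omega$. By Lemma~\ref{lem:core}, $U_W$ has at least $(\zeta(c)-\epsilon-o(1))n$ objects in each mode. Letting $\epsilon\to0$ and $c\to c'$ proves the first claim.

Now let the model be multilinear. Suppose that $v$, of mode $m$, has $d$ observations in $G$ with pairwise disjoint tails $w_1,\dots,w_d$ in $U_W$. Their scores agree at $\omega$ and $\omega'$, so compatibility gives
\[
T_\alpha(g_m^{-1}x'_v-x_v,\,x_{w_i})=0\qquad(1\le i\le d),
\]
where $x_{w_i}$ fills the other slots. By \eqref{eq:gp}, the forms $T_\alpha(\cdot,x_{w_i})$ are $d$ independent linear forms on $\C^d$. Hence $v\in U_W$. Thus $U_W$ is saturated, and the second part of Lemma~\ref{lem:core} replaces $\zeta$ by $\xi$. Theorem~\ref{thm:curve} supplies the matching upper bound.
\end{proof}

For every polynomial model, the optimal accuracy thus vanishes below $c^*$ and is asymptotically at least $\zeta(c^*)^k>0$ above it. By monotonicity, both main theorems also hold for exactly $\lfloor cn\rfloor$ observations.

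\section{Predictions and a test protocol}

Table~\ref{tab:values} evaluates the formulas at the threshold. Its entries come from the defining equations, and no simulation is reported here.

\begin{table}[ht]
\centering
\begin{tabular}{cccccc}
\toprule
$k$&$d$&parameter count $kd$&threshold $c^*$&$\xi(c^*)^k$&$\zeta(c^*)^k$\\
\midrule
2&2&4&3.59&0.56&0.25\\
3&1&3&2.75&0.69&0.25\\
3&2&6&5.93&0.93&0.78\\
\bottomrule
\end{tabular}
\caption{Thresholds and jump heights, to two decimals. Exact prediction begins before the number of observations reaches $kdn$.}
\label{tab:values}
\end{table}

\paragraph{Prediction (the decoder does not move the transition).}
Embedding models with equal $k$ and $d$ have the same limiting determination curve. \emph{Protocol.} Draw random parameters and a random sample, and record the fraction of query gradients in the row space of the sample Jacobian. \emph{Falsifier.} A departure from $I(c)$ that persists as $n$ grows shows that the tested system violates a hypothesis, for example through a smaller effective dimension or nonuniform sampling.

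\section{Problems left open}

\begin{problem}[Analytic links]
Does the first claim of Theorem~\ref{thm:exact} hold for real interpolants of every analytic model on bounded domains?
\end{problem}

Our proof uses polynomials for the finite-dimensional features and for the B\'ezout bound.

\begin{problem}[Nonlinear accuracy]
For a polynomial link that is not multilinear, find the limit of the optimal accuracy, which lies between $\zeta(c)^k$ and $\xi(c)^k$ if it exists.
\end{problem}

The gap comes from objects held by exactly $d$ equations. Such a system can have several solutions, so the answer may depend on the link.

\section{Scope and limitations}

The results concern noiseless scores, generic parameters, uniform sampling, and a fixed model whose modes have equal size and equal effective dimension. They do not cover piecewise analytic links such as ReLU networks. They are information-theoretic and give no efficient way to find an interpolant.

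The impossibility statement concerns exact match. As Alpay and Alakkad stress \cite{AA}, a jump in such a score does not by itself establish a transition in what is determined. Here Theorem~\ref{thm:curve} establishes that transition separately. It does not rule out useful approximate prediction below $c^*$.

\section{Conclusion}

In a sparse latent factor model, the onset of determination depends only on the arity and the effective dimension. A bound on fixed points of random networks reduces Jacobian rank to parameter counting, and the derivative of that count is the query-local curve. The same bound controls competing solutions of polynomial models, so exact prediction begins at the same density. For low-rank tensor completion, the resulting curve is the optimal exact-match accuracy.

\end{document}
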